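\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\sem}[1]{[\![{#1}]\!]}
\newcommand{\er}[1]{\lvert{#1}\rvert}
\newcommand{\nf}{\operatorname{nf}}
\newcommand{\age}{\operatorname{age}}
\newcommand{\ctx}{\operatorname{ctx}}
\newcommand{\Sub}{\operatorname{Sub}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\get}{\mathsf{get}}
\newcommand{\ask}{\mathsf{ask}}
\newcommand{\case}{\mathsf{case}}
\newcommand{\G}{\mathcal G}
\newcommand{\la}{\mathtt a}
\newcommand{\lb}{\mathtt b}
\newcommand{\rep}{\vartriangleleft}
\newcommand{\upd}[2]{\{{#1}\mapsto{#2}\}}

\begin{document}
\title[No Finite Set of Simple Types Suffices]{No Finite Set of Simple
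Types Suffices\\ for the Trees of Level-Two Recursion Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Model checking of recursion schemes is cheap once the automaton and the
allowed types are fixed. We show that fixing the types always loses
trees, already at level two. We exhibit binary trees $T_m$ over two
letters, each generated by a safe scheme of level two, such that a
finite set of simple types, of whatever level, suffices for only
finitely many of them. This holds for regular lambda-trees and for
deterministic schemes with any number of parameters. If arities are
bounded by a constant $\alpha\geq3$, the least level of a scheme for
$T_m$ grows like $\log^*m$.

The proof uses a finite semantics to lower the level of a scheme without
changing its tree, under two combinatorial conditions on that tree. It
also shows that no recursion scheme generates a full binary tree whose
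subtrees are pairwise different.
\end{abstract}
\maketitle

\section{Introduction and Related Work}

A recursion scheme describes an infinite tree by finitely many
simply-typed equations. Its types can be large in two ways. They can
nest functions deeply, which is measured by the \emph{level}, and they
can take many arguments, which is measured by the \emph{arity}.

Both measures govern the cost of verification. Knapik, Niwi\'nski and
Urzyczyn~\cite{KNU} proved the monadic second order theory of the tree
decidable for ``safe'' schemes, and Ong~\cite{Ong} did so for all
schemes. For automata with trivial acceptance condition,
Aehlig~\cite{Aehlig} gave a short proof by a finite semantics of
infinitary lambda-trees. He pointed out that, with the automaton and the
allowed types held fixed, a run can be certified in time linear in the
size of the scheme. Kobayashi~\cite{Kobayashi} later obtained a
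deterministic linear-time algorithm under a bound on level and arity.

One would like to know how much is given up by fixing the types.
Certainly one gives up the high levels, as the level hierarchy is strict.
This is due to Damm~\cite{Damm} in the safe case and to Kartzow and
Parys~\cite{KP} in general. But these results say nothing about arity,
and it is conceivable that a few types of high level can imitate all
types of low level. So the problem treated here is this.
\begin{quote}
Given a level $k$, is there a finite set of simple types, of any level,
such that every tree of level $k$ is denoted by a regular lambda-tree
using only these types?
\end{quote}
For $k=1$ the answer is yes, for each fixed alphabet. We show that it is
no from $k=2$ on.

The counterexamples are easy to describe. Let $T_m$ be the full binary
tree in which the node $w\in\{0,1\}^*$ is labelled $\lb$ if its depth is
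one of the triangular numbers $0,1,3,6,\ldots$ and the number of ones in
$w$ is divisible by $m$. All other nodes are labelled $\la$. Each $T_m$
is generated by a safe scheme of level two. We prove that if $T_m$ is
generated by a scheme whose parameters have types of level at most $k$,
built with arities at most $\alpha$, then
\[
 \log^*m\;\leq\;12k+3+\log^*\alpha .
\]
Neither the number of non-terminals nor the number of their parameters
is restricted, and safety is not assumed. For fixed $\alpha\geq 3$ the
bound is tight up to a constant factor, since arity three and level
$\log^*m+3$ suffice. At level two we determine the necessary arity of
the parameters exactly: it is $m$.

The tree $T_m$ is a relabelling of the run of an $m$-state automaton on
the fixed tree $T_1$. Runs on trees of schemes are known to be generated
by schemes of the same level~\cite{CS,Haddad}, and the constructions
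enlarge the types. Our result shows that this cannot be avoided.

The idea of the proof is as follows. In $T_m$, a large context with few
holes fits in at most one way. A function of level one that is actually
called is therefore either small, and can be recorded in a finite
semantics, or it always returns the same tree, and can be replaced by
that tree. To compute this tree we have to ask the caller which arguments
it is going to supply. We show that these questions can be compiled into
the scheme. The result is a scheme of smaller level \emph{for the same
tree}, with types that depend only on the old types. Repeating the step
leads to level one, where $T_m$ cannot be generated.

The same argument applies to the \emph{antiregular} trees of
Boja\'nczyk and Klin~\cite{BK}, the full binary trees in which different
nodes have different subtrees. No scheme of any level generates such a
tree. An example is the tree that marks the palindromes.

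Two earlier results are close in spirit. Parys~\cite{ParysNumbers}
showed that a closed term of a fixed type can store only a bounded number
of natural numbers. This limits a single term, whereas a scheme in our
sense may carry any number of terms at once. Longley~\cite{Longley}
stratified the fixed-point operators of each level of PCF by the width of
their types and showed that the stratification does not collapse. In PCF,
however, all these operators are definable from a single operator of the
next level. For trees we find the opposite: no finite set of fixed-point
operators defines all those of level two. This complements Statman's
theorem~\cite{Statman} that operators of higher level are not definable
from those of lower level.

Several ingredients are borrowed. Indexing the components of a term by
values in a finite model is the technique behind the reflection results
of Salvati and Walukiewicz~\cite{SW} and Haddad~\cite{Haddad}. That there
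are few contexts without repeated holes is the key observation
of~\cite{BK}. Eliminating parameters that always receive the same value
is familiar from attributed tree transducers~\cite{FV}. Our way of asking
a function about its calls resembles the Dialectica translation in
P\'edrot's reading~\cite{Pedrot}. Other translations that lower the level
by one are due to Asada and Kobayashi~\cite{AK} and to
Parys~\cite{ParysStep}; they apply to all schemes but change the tree.

Here is the plan of the article. Section~\ref{sec:schemes} fixes the
notion of a scheme over a set of types. Section~\ref{sec:rigid} isolates
the properties of $T_m$ that we need, and Section~\ref{sec:upper} gives
schemes for $T_m$. Section~\ref{sec:sem} sets up the finite semantics and
Section~\ref{sec:trans} defines the translation.
Section~\ref{sec:correct} proves it correct and Section~\ref{sec:size}
estimates its types. The lower bounds are derived in
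Section~\ref{sec:main}.

\section{Lambda Trees and Recursion Schemes over a Set of Types}
\label{sec:schemes}

Throughout, $\Sigma$ is a finite set of \emph{letters}, all of arity
two. A \emph{$\Sigma$-tree} is a map $T\colon\{0,1\}^*\to\Sigma$. We
write $T|_w$ for the subtree at $w$ and $\Sub(T)$ for the set of all
subtrees. A \emph{partial tree} may also have leaves $\bot$, and may use
further first-order terminals that we introduce later.

\begin{defi}
A simple type $\rho_1\to\dots\to\rho_p\to\iota$ has \emph{arity} $p$ and
\emph{argument types} $\rho_1,\dots,\rho_p$. The \emph{level} of $\iota$
is $0$, and that of any other type exceeds the largest level of its
argument types by one. A \emph{type set} is a finite set $\Theta$ of
types that contains $\iota$ and the argument types of each of its
members. Its level and arity are the largest level and arity of a member.
\end{defi}

As in~\cite{Aehlig}, a \emph{lambda-tree} is a possibly infinite
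simply-typed lambda term over first-order terminals. We allow a constant
$\bot$ at every type. A lambda-tree is \emph{regular} if it has finitely
many different subtrees. A closed lambda-tree $M$ of type $\iota$
\emph{denotes} the partial tree $\nf(M)$ computed by head reduction, with
$\bot$ where no terminal is ever produced. Partial trees are regarded as
lambda-trees in the obvious way. We use the standard approximation
theorem; see~\cite{AC,SW}.

\begin{fact}\label{fact}
Interpret $\iota$ by a complete partial order with least element, arrows
by continuous function spaces, terminals by continuous functions, and a
lambda-tree by the supremum of its finite approximants. This
interpretation is compositional and invariant under
$\beta\eta$-conversion, and a closed $M\colon\iota$ has the same value as
$\nf(M)$.
\end{fact}

The \emph{tree model} interprets $\iota$ by the partial trees. In it, the
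value of $M$ is $\nf(M)$.

\begin{rem}\label{rem:subst}
Let $K\colon\iota$ be closed, $g$ a terminal, and $X$ a closed
lambda-tree of the type of $g$. Interpreting $g$ by the value of $X$ we
get $\nf(K[g:=X])=\nf(\nf(K)[g:=X])$. So, if $g$ does not occur in
$\nf(K)$, then $\nf(K[g:=X])=\nf(K)$. If it does, then an outermost
occurrence yields a subtree of $\nf(K[g:=X])$ of the form $\nf(X\vec Y)$,
for some partial trees $\vec Y$.
\end{rem}

\begin{defi}
A \emph{recursion scheme} has finitely many typed non-terminals, among
them $S\colon\iota$, and one equation $F=M_F$ for each non-terminal $F$.
Here $M_F$ is a finite closed term over the letters and the
non-terminals. The scheme \emph{generates} the value of $S$ in the least
solution of the equations in the tree model. Its level is the largest
level of a non-terminal. It is a scheme \emph{over $\Theta$} if all
argument types of its non-terminals belong to $\Theta$.
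\end{defi}

Note that the number of arguments of a non-terminal is not limited by
$\Theta$. We write $\hat F$ for the lambda-tree obtained by unfolding $F$
indefinitely, so the scheme generates $\nf(\hat S)$. We may assume that
each $M_F$ is \emph{normal}, that is, of the form
$\lambda\vec y.\,hM_1\dots M_p$ with $hM_1\dots M_p$ of type $\iota$, with
$h$ a variable, letter or non-terminal, and with all $M_i$ normal. In a
scheme over $\Theta$ all bound variables and all arguments $M_i$ then
have types in $\Theta$.

Restricting the types of schemes in this way amounts to restricting the
types of lambda-trees.

\begin{prop}\label{prop:equiv}
Let $\Theta$ be a type set.
\begin{enumerate}[\rm(1)]
\item A tree denoted by a regular lambda-tree all of whose subtrees have
types in $\Theta$ is generated by a scheme over $\Theta$.
\item There is a type set $\Theta^+$ such that every tree generated by a
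scheme over $\Theta$ is denoted by a regular lambda-tree all of whose
subtrees have types in $\Theta^+$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) For each subtree $v$, with free variables $\vec x_v$, take a
non-terminal $F_v$. The equations are
\[
F_{uv}=\lambda\vec x_{uv}.\,F_u\vec x_u(F_v\vec x_v),\qquad
F_{\lambda z.u}=\lambda\vec x_{\lambda z.u}\,z.\,F_u\vec x_u,
\]
and $F_v=\lambda\vec x_v.v$ for a leaf $v$ (or $F_v=F_v$ if $v=\bot$).
The $s$-th approximant of $F_v$ is the value of $\lambda\vec x_v.v$ with
$v$ cut off at depth $s$.

(2) Take two copies of the equations, with disjoint sets of variables,
and let each copy call the non-terminals of the other. If
$M_F=\lambda x_1\dots x_p.e$, unfold a call $FM_1\dots M_p$ to
\[
(\lambda x_1.(\dots((\lambda x_p.e)M_p)\dots))M_1 .
\]
No variable is captured, since the free variables of the $M_i$ belong to
the other copy. Unfolding indefinitely gives a regular lambda-tree with
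the same value as $\hat S$. Each of its types is $\rho\to\iota$ for some
$\rho\in\Theta$, or a final segment of a type in
$\Theta\cup\{\iota\to\iota\to\iota\}$.
\end{proof}

In particular, all schemes of level one are over $\{\iota\}$, so one type
set suffices for all their trees.

\section{Transient and Rigid Trees}\label{sec:rigid}

\begin{defi}
A $\Sigma$-tree $T$ is \emph{transient} if each $U\in\Sub(T)$ occurs at
only finitely many nodes. The largest depth of such a node is then
called the \emph{age} of $U$, written $\age(U)$.
\end{defi}

A proper subtree of $U$ has strictly larger age than $U$. Transience is
out of reach of schemes of level one.

\begin{lem}\label{lem:levelone}
No scheme over $\{\iota\}$ generates a transient $\Sigma$-tree.
\end{lem}
\begin{proof}
Let the scheme generate the $\Sigma$-tree $T$. By head reduction, every
subtree of $T$ is the value of a finite first-order term built from
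letters and non-terminals. For each non-terminal $F$ consider the partial
tree $C_F=\nf(\hat Fc_1\dots c_p)$, with fresh leaves $c_j$. We claim that
every $\Sigma$-tree that is the value of such a term has a subtree of the
form $C_F$. If the head of the term is a letter, or is an $F$ such that
some $c_j$ occurs in $C_F$, then the value of one of the arguments is a
subtree, and we use induction. Otherwise the value is $C_F$ itself. Hence
one of the finitely many $C_F$ occurs in $T$ at arbitrarily large depths.
\end{proof}

\begin{defi}
Let $r\geq1$. An \emph{$r$-context} is a partial tree over $\Sigma$ and
leaves $c_1,\dots,c_r$, called \emph{ports}. Each port may occur any
number of times. An \emph{instance} is obtained by substituting a partial
tree for each port. An $r$-context is \emph{long} if it has a letter at
depth $2r$, and \emph{short} otherwise.

A $\Sigma$-tree $T$ is \emph{$r$-rigid} if every long $r$-context has at
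most one instance in $\Sub(T)$.
\end{defi}

There are only finitely many short $r$-contexts.

\begin{lem}\label{lem:criterion}
Let $T$ be transient, and let the two maps $U\mapsto U|_0$ and
$U\mapsto U|_1$ be injective on $\Sub(T)$. If no finite long $r$-context
has an instance in $\Sub(T)$, then $T$ is $r$-rigid.
\end{lem}
\begin{proof}
Let $C$ be an infinite $r$-context with an instance in $\Sub(T)$. By
transience, each port occurs finitely often in $C$. So $C|_w$ has no
ports for some node $w$. All instances $U$ of $C$ satisfy $U|_w=C|_w$,
and $U\mapsto U|_w$ is injective on $\Sub(T)$.
\end{proof}

\begin{lem}\label{lem:anti}
An antiregular $\Sigma$-tree is transient and $r$-rigid for every $r$.
\end{lem}
\begin{proof}
Transience and injectivity are clear. A finite long $r$-context has more
than $r$ leaves. So it contains $\bot$ or repeats a port, and has no
instance in $\Sub(T)$.
\end{proof}

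Write $\#_0w$ and $\#_1w$ for the number of zeros and ones in $w$. Recall
that $T_m(w)=\lb$ if $|w|$ is triangular and $m$ divides $\#_1w$, and
$T_m(w)=\la$ otherwise.

\begin{lem}\label{lem:Tm}
The tree $T_m$ is transient and $r$-rigid for every $r<m$.
\end{lem}
\begin{proof}
Call $(|w|,\,\#_1w\bmod m)$ the \emph{position} of $w$. The position
determines the subtree at $w$. Conversely, for $j\geq m$ this subtree has
a $\lb$ at depth $j$ if and only if $|w|+j$ is triangular. As the set of
triangular numbers is not ultimately periodic, the subtree determines
$|w|$. Any node $v$ labelled $\lb$ in it then gives
$\#_1w\equiv-\#_1v\pmod m$. So subtrees correspond to positions, and
transience and injectivity follow.

Suppose that a finite long $r$-context $C$ has an instance in
$\Sub(T_m)$. Then all leaves of $C$ are ports. Take a path of $2r$ steps
from the root of $C$. If at least $r$ of the steps have direction $1$,
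the path contains $r+1\leq m$ nodes with pairwise different values of
$\#_1\bmod m$. From each of them follow direction $0$ to a leaf. These
$r+1$ leaves carry pairwise different subtrees in the instance, which is
impossible with $r$ ports. If at least $r$ of the steps have direction
$0$, we argue in the same way with $\#_0\bmod m$, which is also
determined by the position. Now Lemma~\ref{lem:criterion} applies.
\end{proof}

\section{Two Recursion Schemes for the Trees $T_m$}\label{sec:upper}

\begin{prop}\label{prop:upper2}
The tree $T_m$ is generated by a safe scheme of level two over
$\{\iota,\ \iota^m\to\iota\}$.
\end{prop}
\begin{proof}
Read indices modulo $m$, and put $\ell_0=\lb$ and $\ell_t=\la$ for
$t\neq0$. With $\varphi\colon\iota^m\to\iota$ take
\begin{align*}
S&=F_0I, &
Ix_0\dots x_{m-1}&=x_0,\\
F_t\varphi&=\ell_t\,(B_t\varphi)\,(B_{t+1}\varphi), &
B_t\varphi&=\varphi\,(F_t(W\varphi))\dots(F_{t+m-1}(W\varphi)),
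\end{align*}
\[
W\varphi x_0\dots x_{m-1}=
 \la\,(\varphi x_0\dots x_{m-1})\,(\varphi x_1\dots x_{m-1}x_0).
\]
By induction on $i$, the term $(W^iI)\vec x$ yields the complete
$\la$-tree of height $i$ with $x_{\#_1v}$ at the leaf $v$. So $F_t(W^iI)$
yields the subtree of $T_m$ at position $(i(i+1)/2,\,t)$. The types are
homogeneous and no argument of level one contains a variable of type
$\iota$, so the scheme is safe in the sense of~\cite{KNU}.
\end{proof}

The arity can be reduced at the price of a very slowly growing level. Put
$\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$, and let $\log^*m$ be the least
$j$ with $m\leq\tow(j)$. We use the well-known coding of iterated power
sets by simple types; compare~\cite{Mairson}.

\begin{prop}\label{prop:upper3}
For $m\geq2$ the tree $T_m$ is generated by a scheme of level
$\log^*m+3$ in which all types, including those of the non-terminals,
have arity at most three.
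\end{prop}
\begin{proof}
Let $\tau_1=\iota\to\iota\to\iota$ and $\tau_{j+1}=\tau_j\to\tau_1$, so
$\tau_j$ has level $j$. We define non-terminals $E^j_t\colon\tau_j$ for
$t<\tow(j)$, and an abbreviation $\case_j(s;(e_t)_t)$ for
$s\colon\tau_j$ and $e_t\colon\iota$, such that
$\case_j(E^j_u;(e_t)_t)$ reduces to $e_u$.

Put $E^1_tx_0x_1=x_t$ and $\case_1(s;e_0,e_1)=se_0e_1$. Identify the
numbers below $\tow(j+1)$ with the bit vectors $v=(v_t)_{t<\tow(j)}$, and
put $E^{j+1}_vsx_0x_1=\case_j(s;(x_{v_t})_t)$. Let
$\case_{j+1}(s;(e_v)_v)$ be the complete binary decision tree with the
test $sE^j_t$ at depth $t$ and with $e_v$ at the leaf $v$.

Now let $j=\log^*m$ and omit the index $j$. With $s\colon\tau$,
$k\colon\tau\to\iota$ and $\varphi\colon(\tau\to\iota)\to\tau\to\iota$,
and with $t+1$ computed modulo $m$, take
\begin{align*}
S&=FIE_0,\qquad Iks=ks,\\
W\varphi ks&=\la\,(\varphi ks)\,\case\bigl(s;(\varphi kE_{t+1})_t\bigr),\\
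F\varphi s&=\case\Bigl(s;\bigl(\ell_t\,(\varphi(F(W\varphi))E_t)\,
 (\varphi(F(W\varphi))E_{t+1})\bigr)_t\Bigr).
\end{align*}
Only the $E_t$ with $t<m$ are ever passed. As before, $F(W^iI)E_t$ yields
the subtree at position $(i(i+1)/2,\,t)$. The level is $j+3$.
\end{proof}

\section{Marks and a Finite Semantics}\label{sec:sem}

From here to the end of Section~\ref{sec:correct} we fix a type set
$\Theta$, a number $r\geq1$ that bounds the arity of the types of level
one in $\Theta$, and a scheme $\G$ over $\Theta$ that generates a
transient and $r$-rigid $\Sigma$-tree $T$. ``Context'' means $r$-context.

We use two auxiliary unary terminals, called \emph{marks}. The mark
$\star$ traces the calls of a function. The mark $\diamond$ indicates a
place beyond which we make no claims. Neither will appear in the scheme
we construct.

\begin{defi}
A lambda-tree is \emph{plain} if it is closed and uses no terminals other
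than letters and $\diamond$. For a closed $M\colon\iota$ we write $\er M$
for $\nf(M)$ with both marks read as the identity. We say that $M$
\emph{hits} if $\star$ occurs in $\nf(M)$. For closed $X$ put
\[
X^\star=\lambda\vec y.\star(X\vec y),\qquad
X^\diamond=\lambda\vec y.\diamond(X\vec y).
\]
If $X$ is plain and its type is in $\Theta$ and of level one, we put
$\ctx(X)=\er{X\vec c}$, where $\vec c=c_1,c_2,\dots$ has the appropriate
length. We call $X$ long or short if $\ctx(X)$ is.
\end{defi}

\begin{defi}
Order the short contexts by approximation and add a largest element
$\infty$. Let $\sem\iota$ be the product of this order with $\{0<1\}$,
and let $\sem{\rho\to\sigma}$ consist of the monotone maps from
$\sem\rho$ to $\sem\sigma$. A letter $f$ maps $(C,\varepsilon)$ and
$(C',\varepsilon')$ to $(f(C,C'),\max(\varepsilon,\varepsilon'))$. Here
$f(C,C')$ is read as $\infty$ if it is long or if $C$ or $C'$ is
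$\infty$. The port $c_j$ is interpreted by $(c_j,0)$, the mark $\diamond$
by the identity, and $\star$ by $(C,\varepsilon)\mapsto(C,1)$.

The elements of the finite sets $\sem\sigma$ are called \emph{classes}.
We write $\sem M_\Gamma$ for the class of $M$ when $\Gamma$ assigns
classes to its free variables. A non-terminal $F$ has the class
$\sem{\hat F}$.
\end{defi}

\begin{rem}\label{rem:class}
By Fact~\ref{fact}, the first component of the class of a closed
$M\colon\iota$ is $\er M$ if this is short, and $\infty$ otherwise. The
second component is $1$ if and only if $M$ hits; in that case we also say
that the class hits. So $\sem X$ tells whether $X$ is long, and
determines $\ctx(X)$ if it is not. Moreover $\sem{X^\diamond}=\sem X$,
and $\sem{X^\star}=\sem X^\star$, where $a^\star$ denotes the value of
$\lambda x\vec y.\star(x\vec y)$ at $a$.
\end{rem}

We write $\vec P\upd i{P'}$ for the list $\vec P$ with its $i$-th entry
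replaced by $P'$. In applications $H\vec P$ below, the types of the $P_i$
are in $\Theta$ and $H\vec P$ has type $\iota$.

\begin{defi}
Let $H$ and $\vec P$ be plain and let $P_i$ have level at most one. The
index $i$ is \emph{live} in $H\vec P$ if $H\vec P\upd i{P_i^\star}$ hits,
and \emph{dead} otherwise.
\end{defi}

Liveness depends only on the classes of $H$ and $\vec P$.

\begin{lem}\label{lem:live}
If $i$ is dead, then $\nf(H\vec P\upd i{P'})=\nf(H\vec P)$ for every
closed $P'$. If $i$ is live, then $\nf(H\vec P)$ has a subtree of the
form $\nf(P_i\vec Y)$.
\end{lem}
\begin{proof}
Let $g$ be a fresh terminal. By Remark~\ref{rem:subst}, $i$ is live if
and only if $g$ occurs in $\nf(H\vec P\upd ig)$. Both claims follow from
the same remark.
\end{proof}

\begin{defi}
A \emph{probe} is a pair $(X,j)$ such that $X$ is long, $c_j$ occurs in
$\ctx(X)$, and $\ctx(X)$ has an instance in $\Sub(T)$. By rigidity this
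instance is unique; we call it $Z(X)$. The \emph{target} of the probe is
the subtree of $Z(X)$ that takes the place of $c_j$.

A \emph{marked copy} of a plain $P$, for this probe, is a lambda-tree
$P'=K[g:=X^\star]$, where $g$ is a fresh terminal and $P=K[g:=X]$.
\end{defi}

The target is a proper subtree of $Z(X)$, since a long context has a
letter at its root. Note that $X^\star$ is a marked copy of $X$. Also,
replacing occurrences of $P$ in a plain lambda-tree by a marked copy of
$P$ yields a marked copy of that lambda-tree.

\begin{lem}\label{lem:marks}
Fix a probe with target $U$, and let primes denote marked copies of plain
lambda-trees.
\begin{enumerate}[\rm(1)]
\item If $P\colon\iota$ satisfies $\er P\in\Sub(T)$ and $P'$ hits, then
$U$ is a subtree of $\er P$.
\item If $H'\vec P'$ hits, then $H'\vec P$ hits, or
$H\vec P\upd i{P_i'}$ hits for some $i$.
\item Suppose that $H\vec P\upd i{P_i'}$ hits and $P_i$ has level at most
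one. Then $i$ is live, and $P_i'\vec Q$ hits for all closed $\vec Q$. If
$P_i$ has level one, then it is long.
\end{enumerate}
\end{lem}
\begin{proof}
We use Remark~\ref{rem:subst} throughout. Let $(X,j)$ be the probe.

(1) As $P'=K[g:=X^\star]$ hits, $g$ occurs in $\nf(K)$. So $\er P$ has a
subtree that is an instance of $\ctx(X)$. This subtree is in $\Sub(T)$,
hence equal to $Z(X)$.

(2) Use different marks $\star_0,\star_1,\dots$ in $H',P_1',\dots$. One
of them occurs in the normal form. This occurrence remains when the
others are read as the identity.

(3) The normal form arises by substituting $P_i'$ for a fresh terminal in
a tree without $\star$. So this terminal occurs, that is, $i$ is live,
and $P_i'\vec c$ hits. Substituting for the ports does not remove a
$\star$. If $P_i$ has level one, then as in~(1) the context
$\er{P_i\vec c}$ has a subtree that is an instance of the long context
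$\ctx(X)$. So it is long.
\end{proof}

\section{Lowering the Level}\label{sec:trans}

Consider a call $H P$ with $P$ long and live. Wherever $H$ uses $P$, the
result is the same tree $Z(P)$. We want to pass this tree in place of
$P$. It is obtained by applying $P$ to the right arguments, but only $H$
knows these arguments. So, besides a component $\val$ for its value, the
translation of $H$ gets components $\get$ that return them.

The function $H$ need not call $P$ directly. It may wrap $P$ into a term
$M$ of higher type and hand $M$ to another function. Therefore we also
need components $\ask$. Such a component is given a procedure that
extracts the wanted tree from suitable arguments of $M$, and it runs this
procedure on the arguments of a call of $M$. The finite semantics tells
at each step where a suitable call can be found.

We work with finite indexed \emph{families} of types, variables and
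terms. Abstraction over a family and application to a family mean
iterated abstraction and application, in a fixed order. Thus all terms
below are simply typed, without products.

\begin{defi}\label{def:types}
Let $\sigma=\rho_1\to\dots\to\rho_p\to\iota$ with all $\rho_i\in\Theta$.
By induction on types we define families of types $\sigma^\bullet$ and
$\sigma^\circ$. For each
$\vec a\in\sem{\rho_1}\times\dots\times\sem{\rho_p}$ the family
$\sigma^\bullet$ has the members
\[
\begin{array}{lll}
\val_{\vec a}&\colon\ \vec\rho^{\,\circ}\to\iota,\\[2pt]
\get_{\vec a,i,j}&\colon\ \vec\rho^{\,\circ}\to\iota
 &\text{for $\rho_i$ of level one and $1\leq j\leq{}$arity of $\rho_i$},\\[2pt]
\ask_{\vec a,i,b}&\colon\ \vec\rho^{\,\circ}\to\rho_i^{\val}\to\iota
 &\text{for $\rho_i$ of level at least two and $b\in\sem{\rho_i}$}.
\end{array}
\]
Here $\rho^\val$ is the subfamily of the $\val$-members of
$\rho^\bullet$, indexed by the tuples of classes. We put
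$\sigma^\circ=\iota$ if $\sigma$ has level one, and
$\sigma^\circ=\sigma^\bullet$ otherwise. In particular
$\iota^\circ=\iota^\bullet=\iota^\val=\iota$.

Let $\Theta'$ be the set of all members of the families $\rho^\circ$ for
$\rho\in\Theta$.
\end{defi}

\begin{rem}\label{rem:level}
The set $\Theta'$ is a type set that depends only on $\Theta$, $r$ and
$\Sigma$. It contains the argument types of all members of every
$\sigma^\bullet$. By induction, if $\rho\in\Theta$ has level $i\geq1$,
then all members of $\rho^\circ$ have level exactly $i-1$.
\end{rem}

For each variable $x\colon\rho$ take a family of variables
$x^\circ\colon\rho^\circ$, and for each non-terminal $F\colon\sigma$ a
family of non-terminals $F^\bullet\colon\sigma^\bullet$. Let
$\Omega\colon\iota$ be a non-terminal with the equation $\Omega=\Omega$.
A \emph{request} is a triple $q=(x,b,d)$, where $x\colon\rho$ is a
variable of level at least one, $b\in\sem\rho$, and $d$ is a family of
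terms of type $\rho^\val$.

\begin{defi}\label{def:trans}
Let $\Gamma$ assign classes to variables and let $q$ be a request. For
normal terms $M\colon\sigma$ we define families
$M^\bullet_\Gamma\colon\sigma^\bullet$ and
$M^q_\Gamma\colon\sigma^\val$ by induction on $M$. Bound variables are
chosen so that no capture occurs.

\smallskip\noindent\emph{Abstraction.} Let $M=\lambda\vec y.e$ with
$e\colon\iota$ and $\vec y$ not empty. Write $\Gamma\vec a$ for $\Gamma$
extended by $\vec y\mapsto\vec a$, and $\pi_j$ for the family all of
whose members are the $j$-th projection. Put
\begin{align*}
M^\bullet_\Gamma.\val_{\vec a}&=\lambda\vec y^{\,\circ}.\,e^\bullet_{\Gamma\vec a},
& M^\bullet_\Gamma.\get_{\vec a,i,j}&=
  \lambda\vec y^{\,\circ}.\,e^{(y_i,a_i^\star,\pi_j)}_{\Gamma\vec a},\\
(M^q_\Gamma)_{\vec a}&=\lambda\vec y^{\,\circ}.\,e^q_{\Gamma\vec a},
& M^\bullet_\Gamma.\ask_{\vec a,i,b}&=
  \lambda\vec y^{\,\circ}d.\,e^{(y_i,b,d)}_{\Gamma\vec a}.
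\end{align*}

\smallskip\noindent\emph{Application.} Let $e=hM_1\dots M_p\colon\iota$
and $a_i=\sem{M_i}_\Gamma$. We omit the subscript $\Gamma$. The
\emph{head family} $R$ is defined as follows.
\begin{itemize}
\item If $h$ is a letter, all members of $R$ are $h$.
\item If $h$ is a non-terminal, $R=h^\bullet$.
\item If $h$ is a variable whose level is not one, $R=h^\circ$.
\item If $h$ is a variable of level one, let $C$ be the first component
of $\sem{h\vec c}_\Gamma$. If $C=\infty$, all members of $R$ are
$\lambda\vec u.h^\circ$. Otherwise all members are $\lambda\vec u.C$,
with $u_j$ in place of $c_j$ and $\Omega$ in place of any other leaf.
\end{itemize}
The arguments are computed in rounds $s=0,\dots,p$. If the level of $M_i$
is not one, $A^s_i=M_i^\bullet$. If it is one,
\[
A^0_i=\Omega,\qquad
G^s_{ij}=R.\get_{\vec a,i,j}\,\vec A^s,\qquad
A^{s+1}_i=M_i^\bullet.\val_{\vec\infty}\;\vec G^s_i,
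\]
where $\vec G^s_i=(G^s_{ij})_j$ and every entry of $\vec\infty$ is the
class $(\infty,0)$. Write $\vec A=\vec A^p$ and $\vec G_i=\vec G_i^p$, and
put
\[
e^\bullet=R.\val_{\vec a}\,\vec A .
\]
For $q=(x,b,d)$ let $b_i$ be the class of $M_i$ when $\Gamma(x)$ is
changed to $b$. Define $e^q$ by the first of the following cases that
applies.
\begin{enumerate}[(D1)]
\item If $h=x$ and $b\,\vec a$ hits, then $e^q=d_{\vec a}\,\vec A$.
\item If $\sem h_\Gamma\,\vec a\upd i{b_i}$ hits for some $i$, take the
least such $i$ and put
\[
e^q=\begin{cases}
M_i^q&\text{if $M_i$ has level zero},\\
(M_i^q)_{\vec\infty}\,\vec G_i&\text{if $M_i$ has level one},\\
R.\ask_{\vec a,i,b_i}\,\vec A\,M_i^q&\text{otherwise}.
\end{cases}
\]
\item Otherwise $e^q=\Omega$.
\end{enumerate}
\end{defi}

\begin{defi}
The scheme $\G'$ has the start symbol $S^\bullet$, the equation for
$\Omega$, and the equations $F^\bullet=(M_F)^\bullet_\emptyset$, read
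member by member.
\end{defi}

By Remark~\ref{rem:level}, $\G'$ is a scheme over $\Theta'$.

\section{Logical Relation and Proof of Correctness}\label{sec:correct}

The translation looks circular, since $Z(P)$ is needed as an argument of
the very components $\get$ that serve to compute it. Transience breaks
the circle. The arguments of $P$ have larger age than $Z(P)$, so they can
be computed with a wrong value for $Z(P)$. Accordingly, our relation has
a threshold $n$ and makes claims only about trees of age at least $n$. To
deal with recursion we also fix a number $L$, and ignore everything of
age greater than $L$.

\begin{defi}
For a partial tree $v$ and $U\in\Sub(T)$ write $v\approx U$ if $v$ and
$U$ have the same letter at every node $w$ with $\age(U|_w)\leq L$.

A plain $M\colon\iota$ is \emph{good} if $\er M\in\Sub(T)$ and
$\age\er Y>L$ for every subtree $Y$ of $\nf(M)$ with root $\diamond$.
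\end{defi}

\begin{rem}\label{rem:good}
If $\age(U)>L$, then $v\approx U$ for every $v$. If
$f(U_0,U_1)\in\Sub(T)$, $v_0\approx U_0$ and $v_1\approx U_1$, then
$f(v_0,v_1)\approx f(U_0,U_1)$. Goodness of $M$ depends only on $\nf(M)$
and is inherited by the subtrees of $\nf(M)$.
\end{rem}

In the next definition $A$, $B$, $R$ and $d$ are families of values in
the tree model, and $P$, $Q$ and $X$ are plain. Relations between lists
are read entry by entry.

\begin{defi}\label{def:rel}
We define three relations by simultaneous induction on types.
\begin{enumerate}[(1)]
\item Let $P\colon\rho\in\Theta$ and $A\colon\rho^\circ$. If the level of
$\rho$ is not one, $A\rep_nP$ means $A\Vdash_nP$. If it is one,
$A\rep_nP$ means that $P$ is short, or that $A\approx\er{P\vec Q}$
whenever $P\vec Q$ is good and $\age\er{P\vec Q}\geq n$.
\item Let $P'$ be a marked copy of $P\colon\rho\in\Theta$ for a probe
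with target $U$, and let $d\colon\rho^\val$. We say that $d$
\emph{answers} $P'$ if $d_{\sem{\vec Q}}\,\vec B\approx U$ whenever
$\vec B\rep_{\age(U)}\vec Q$, $P\vec Q$ is good, and $P'\vec Q$ hits.
\item Let $X\colon\sigma$ and $R\colon\sigma^\bullet$. Then $R\Vdash_nX$
means that the following hold whenever $u\geq n$, $\vec A\rep_u\vec P$,
$X\vec P$ is good, and $\vec a=\sem{\vec P}$.
\begin{enumerate}[(a)]
\item If $\er{X\vec P}$ has age $u$, then
$R.\val_{\vec a}\,\vec A\approx\er{X\vec P}$.
\item If $(P_i,j)$ is a probe whose target $U$ has age $u$, and $i$ is
live in $X\vec P$, then $R.\get_{\vec a,i,j}\,\vec A\approx U$.
\item If $P_i$ has level at least two, $P_i'$ is a marked copy of it for
a probe whose target $U$ has age $u$, $d$ answers $P_i'$, and
$X\vec P\upd i{P_i'}$ hits, then
$R.\ask_{\vec a,i,\sem{P_i'}}\,\vec A\,d\approx U$.
\end{enumerate}
\end{enumerate}
\end{defi}

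\begin{rem}
At type $\iota$, both $v\rep_nM$ and $v\Vdash_nM$ say that
$v\approx\er M$ if $M$ is good and $\age\er M\geq n$. At all types, both
relations persist when $n$ is increased. We use this without further
mention.
\end{rem}

\begin{lem}\label{lem:diamond}
We have $R\Vdash_0X^\diamond$ and $A\rep_0X^\diamond$ for all plain $X$
and all $R$ and $A$ of the appropriate types.
\end{lem}
\begin{proof}
If $X^\diamond\vec P$ is good, then $\er{X^\diamond\vec P}$ has age
greater than $L$. In clauses (b) and (c) the target $U$ is a subtree of
this tree, by Lemma~\ref{lem:marks}(1). So every required instance of
$\approx$ holds trivially.
\end{proof}

\begin{lem}\label{lem:proj}
For every probe $(X,j)$, the family $\pi_j$ answers $X^\star$.
\end{lem}
\begin{proof}
Let $U$ be the target. If $X\vec Q$ is good, then $\er{X\vec Q}=Z(X)$,
and $\nf(Q_j)$ is a subtree of $\nf(X\vec Q)$. So $Q_j$ is good and
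$\er{Q_j}=U$. Hence $B_j\rep_{\age(U)}Q_j$ implies $B_j\approx U$.
\end{proof}

\begin{defi}
An \emph{$n$-setting} $(\theta,\eta)$ assigns a plain lambda-tree
$\theta(x)$ and a family of values $\eta(x^\circ)\rep_n\theta(x)$ to each
variable under consideration. To each non-terminal $F$ of $\G$ it assigns
a plain $\theta(F)$ of class $\sem{\hat F}$ and a family of values
$\eta(F^\bullet)\Vdash_n\theta(F)$.
\end{defi}

Given a setting, translations are taken with $\Gamma(x)=\sem{\theta(x)}$.
We identify a translated term with its value under $\eta$, where $\Omega$
has the value $\bot$. By $M\theta$ we denote the result of substituting
according to $\theta$, so $\sem{M\theta}=\sem M_\Gamma$.

\begin{lem}\label{lem:head}
In an $n$-setting, the head family $R$ of $h$ satisfies
$R\Vdash_nh\theta$.
\end{lem}
\begin{proof}
This is assumed unless $h$ is a letter or a variable of level one. In
those cases only clause (a) applies. If $h$ is a variable and $h\theta$ is
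long, then (a) follows from $\eta(h^\circ)\rep_nh\theta$. Otherwise the
members of $R$ substitute their arguments into a finite context $C$, and
$\er{h\theta\,\vec P}$ arises by substituting the $\er{P_j}$ into $C$. Let
$h\theta\,\vec P$ be good, of age $u$, and let $\vec A\rep_u\vec P$. Each
$P_j$ that is used by $C$ is good and of age at least $u$, so
$A_j\approx\er{P_j}$. The claim follows by Remark~\ref{rem:good}.
\end{proof}

\begin{lem}\label{lem:fundamental}
Let $M$ be a normal subterm of a right-hand side of $\G$. In every
$n$-setting the following hold.
\begin{enumerate}[\rm(i)]
\item $M^\bullet\Vdash_nM\theta$.
\item Let the type of $M$ be in $\Theta$. Let $X'$ be a marked copy of
$\theta(x)$ for a probe whose target $U$ has age at least $n$, and let
$q=(x,\sem{X'},d)$ be a request such that the value of $d$ answers $X'$.
Then $M^q$ answers the marked copy $M\theta'$ of $M\theta$, where
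$\theta'$ is $\theta$ with $\theta(x)$ changed to $X'$.
\end{enumerate}
\end{lem}
\begin{proof}
By induction on $M$, for all $n$ and all settings at once.

\smallskip\noindent\emph{Case $M=\lambda\vec y.e$ with $\vec y$ not
empty.} For (i), let $u\geq n$ and $\vec A\rep_u\vec P$. Extending the
setting by $\vec y\mapsto\vec P$ and $\vec y^{\,\circ}\mapsto\vec A$ gives
a $u$-setting. Clause (a) is (i) for $e$ in this setting. Clause (c) is
(ii) for $e$, with $x=y_i$ and $X'=P_i'$. Clause (b) is (ii) for $e$,
with $x=y_i$ and $X'=P_i^\star$, by Lemma~\ref{lem:proj}. For (ii), let
$\vec B\rep_{\age(U)}\vec Q$. Extend the setting to an $\age(U)$-setting
in the same way, and use (ii) for $e$.

\smallskip\noindent\emph{Case $M=hM_1\dots M_p$.} Put $H=h\theta$ and
$P_i=M_i\theta$. We may assume that $H\vec P$ is good, as otherwise there
is nothing to show. By Lemma~\ref{lem:head}, $R\Vdash_nH$.

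Let $\tilde P_i=P_i^\diamond$ if $P_i$ has level one and $i$ is dead, and
$\tilde P_i=P_i$ otherwise; write $\tilde P$ for the resulting list. These
replacements change no class, and hence do not affect liveness. Making
them one at a time, we get $\nf(H\tilde P)=\nf(H\vec P)$ from
Lemma~\ref{lem:live}. So $H\tilde P$ is good.

Let $I$ be the set of live $i$ such that $P_i$ has level one and is long.
For $i\in I$, Lemma~\ref{lem:live} provides a good $P_i\vec Y$. So
$Z_i=Z(P_i)$ exists. Let $Q_{ij}$ be the target of the probe $(P_i,j)$ if
$c_j$ occurs in $\ctx(P_i)$, and let $Q_{ij}=T^\diamond$ otherwise. Then
$\sem{\vec Q_i}=\vec\infty$ and $\er{P_i\vec Q_i}=Z_i$. Moreover
$P_i\vec Q_i$ is good, because its normal form arises from that of
$P_i\vec Y$ by erasing the marks inside the $Y_j$.

\smallskip\noindent\emph{Claim 1. If $\ell\geq n$,
$\vec A^s\rep_\ell\tilde P$ and $i\in I$, then
$\vec G^s_i\rep_\ell\vec Q_i$.}

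If $Q_{ij}=T^\diamond$, use Lemma~\ref{lem:diamond}. Otherwise we may
assume that $Q_{ij}$ has an age $u\geq\ell$. Then clause (b) of
$R\Vdash_nH$, applied to $\vec A^s\rep_u\tilde P$, gives
$G^s_{ij}\approx Q_{ij}$.

\smallskip\noindent\emph{Claim 2. If $\ell\geq n$ and at most $s$ indices
$i\in I$ satisfy $\age(Z_i)\geq\ell$, then $\vec A^s\rep_\ell\tilde P$.}

We use induction on $s$, and consider one index $i$. If the level of
$M_i$ is not one, (i) for $M_i$ applies. So let it be one. If $i$ is
dead, Lemma~\ref{lem:diamond} applies, and if $P_i$ is short, nothing is
required. So let $i\in I$. By rigidity, every good $P_i\vec Q$ satisfies
$\er{P_i\vec Q}=Z_i$. Hence we may assume $\age(Z_i)\geq\ell$, and have
to show $A_i^s\approx Z_i$.

In this situation $s\geq1$, and at most $s-1$ indices in $I$ reach the
age $\ell'=\age(Z_i)+1$. By the induction hypothesis and Claim~1,
$\vec G_i^{s-1}\rep_{\ell'}\vec Q_i$. Each $Q_{ij}$ is either
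$T^\diamond$ or a proper subtree of $Z_i$, and in the latter case it has
age at least $\ell'$. So we even have $\vec G_i^{s-1}\rep_0\vec Q_i$.
Clause (a) of $M_i^\bullet\Vdash_nP_i$ now gives
\[
A_i^s=M_i^\bullet.\val_{\vec\infty}\;\vec G_i^{s-1}\approx Z_i .
\]
This proves Claim~2.

\smallskip
As $|I|\leq p$, the two claims yield
\[
\vec A\rep_n\tilde P\qquad\text{and}\qquad
\vec G_i\rep_n\vec Q_i\quad\text{for all $i\in I$}.
\]
Statement (i) follows from clause (a) of $R\Vdash_nH$.

For (ii), put $P_i'=M_i\theta'$, so that $b_i=\sem{P_i'}$. Assume that
$M\theta'$ hits. We have to show $M^q\approx U$. By
Lemma~\ref{lem:marks}(2), and since the plain $H\vec P$ does not hit,
$M^q$ is defined by (D1) or (D2).
\begin{itemize}
\item In case (D1) we have $H=\theta(x)$, and $X'\tilde P$ hits because
it has the class $b\,\vec a$. Since $d$ answers $X'$, we get
$d_{\vec a}\,\vec A\approx U$.
\item In case (D2) with $M_i$ of level at least two,
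$H\tilde P\upd i{P_i'}$ hits, again by its class. By (ii) for $M_i$, the
family $M_i^q$ answers $P_i'$. Clause (c) of $R\Vdash_nH$ gives the
claim.
\item In case (D2) with $M_i$ of level zero, Lemma~\ref{lem:marks}(3)
shows that $i$ is live and $P_i'$ hits. By Lemma~\ref{lem:live}, $P_i$ is
good. So (ii) for $M_i$ gives $M_i^q\approx U$.
\item In case (D2) with $M_i$ of level one, Lemma~\ref{lem:marks}(3)
shows that $i\in I$ and that $P_i'\vec Q_i$ hits. We know that
$P_i\vec Q_i$ is good and $\vec G_i\rep_n\vec Q_i$. So (ii) for $M_i$
gives $(M_i^q)_{\vec\infty}\,\vec G_i\approx U$.\qedhere
\end{itemize}
\end{proof}

\begin{thm}\label{thm:lower}
Let $r\geq1$ bound the arity of the types of level one in $\Theta$. If a
transient and $r$-rigid $\Sigma$-tree $T$ is generated by a scheme over
$\Theta$, then it is generated by a scheme over $\Theta'$.
\end{thm}
\begin{proof}
We show that $\G'$ generates $T$. Put $\theta_0(F)=\hat F^\diamond$ and
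$\theta_{s+1}(F)=M_F\theta_s$. With $\diamond$ read as the identity,
$\theta_s(F)$ has the same value as $\hat F$ in every model. In
particular it has the class $\sem{\hat F}$, and $\er{\theta_s(S)}=T$. Let
$\eta_s$ be the $s$-th approximant to the least solution of $\G'$.

Let $L$ be arbitrary. By Lemma~\ref{lem:diamond}, $(\theta_0,\eta_0)$ is
a $0$-setting. By Lemma~\ref{lem:fundamental}(i) and induction, so is
every $(\theta_s,\eta_s)$.

If $\diamond$ is read as the constant function with value $\bot$, then
$\theta_s(S)$ evaluates to the $s$-th approximant of $T$ given by $\G$.
For large $s$ this approximant has a letter at every node of depth at
most $L$. Every $\diamond$ in $\nf(\theta_s(S))$ then has more than $L$
letters above it. So $\theta_s(S)$ is good, and
$\eta_s(S^\bullet)\approx T$.

Hence the tree generated by $\G'$ agrees with $T$ at all nodes $w$ with
$\age(T|_w)\leq L$. Since $\G'$ does not depend on $L$, it generates $T$.
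\end{proof}

\section{The Size of the New Types}\label{sec:size}

For the qualitative results it is enough that $\Theta'$ does not depend
on the scheme. For the bound in terms of $\log^*m$ we have to keep track
of the sizes level by level. The \emph{size} of a type is the number of
occurrences of $\iota$ in it.

\begin{defi}
A type set is \emph{$\kappa$-bounded} if each of its members of level $i$
has size at most $\tow(6i+\kappa)$.
\end{defi}

\begin{lem}\label{lem:size}
Let $\tow(\kappa)\geq\max(16,|\Sigma|+1)$ and $r=\tow(6+\kappa)$. If
$\Theta$ is $\kappa$-bounded, then $\Theta'$ is $(\kappa+12)$-bounded.
\end{lem}
\begin{proof}
Put $s_i=\tow(6i+\kappa)$ and $E(x)=2^{2^{2^x}}$. Then $r=s_1$ and
$s_{i+1}=E(E(s_i))$, and $x^{x^x}\leq E(x)$ for $x\geq16$. A type of
level $i$ in $\Theta$ has fewer than $s_i$ arguments.

We first count classes. A short context is determined by its labels at
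fewer than $2^{2r+1}$ nodes, with at most $2r$ choices for each. So
$\sem\iota$ has at most $2((2r)^{2^{2r+1}}+1)\leq E(r)$ elements. If a
type has at most $x$ arguments, and $\iota$ and all its argument types
have at most $x$ classes, then it has at most $x^{x^x}$ classes. Taking
$x=E(r)$ for $i=1$ and $x=s_i$ for $i\geq2$, we see by induction that for
$i\geq1$ the types of level at most $i$ in $\Theta$ have at most
$s_{i+1}$ classes.

Next we show that for $\rho\in\Theta$ of level $i$ the sizes of the
members of $\rho^\circ$ add up to at most $s_{i+1}$. This is clear for
$i\leq1$. Let $i\geq2$ and $x=s_i$. By Definition~\ref{def:types} there
are at most $x^x(1+x^2)$ members. By induction, each has size at most
$1+x^2$. The total is at most $x^x(1+x^2)^2\leq x^{x^x}\leq s_{i+1}$.

For $i\geq1$ the members of $\rho^\circ$ have level $i-1$, and
$s_{i+1}=\tow(6(i-1)+\kappa+12)$.
\end{proof}

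\begin{cor}\label{cor:rigid}
Let $\tow(\kappa)\geq\max(16,|\Sigma|+1)$, and let $\Theta$ be
$\kappa$-bounded and of level at most $k$. Then no scheme over $\Theta$
generates a transient $\Sigma$-tree that is $r$-rigid for all
$r\leq\tow(12k+\kappa)$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:lower} $k$ times, with $r=\tow(6+\kappa+12j)$ for
$j=0,\dots,k-1$. This is possible by Lemma~\ref{lem:size}. By
Remark~\ref{rem:level} we arrive at a scheme over $\{\iota\}$,
contradicting Lemma~\ref{lem:levelone}.
\end{proof}

\section{Lower Bounds}\label{sec:main}

\begin{thm}\label{thm:main}
Let $\Theta$ be a type set of level at most $k$ and arity at most
$\alpha$, where $\alpha\geq1$. Suppose that $T_m$ is generated by a
scheme over $\Theta$, or denoted by a regular lambda-tree all of whose
subtrees have types in $\Theta$. Then
\[
m\leq\tow(12k+3+\log^*\alpha).
\]
In particular, no finite set of types suffices for all trees over
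$\{\la,\lb\}$ generated by safe schemes of level two.
\end{thm}
\begin{proof}
By Proposition~\ref{prop:equiv} it is enough to consider schemes. Put
$\kappa=3+\log^*\alpha$, so that $\tow(\kappa)\geq\max(16,\alpha+1)$. A
type of level $i$ in $\Theta$ has size at most $(\alpha+1)^i$. This is at
most $\tow(i+\kappa)$, since $x^2\leq2^x$ for $x\geq4$. So $\Theta$ is
$\kappa$-bounded, and the bound follows from Corollary~\ref{cor:rigid}
and Lemma~\ref{lem:Tm}. For the last statement, note that every finite
set of types is contained in a type set, and use
Proposition~\ref{prop:upper2}.
\end{proof}

\begin{cor}\label{cor:tight}\leavevmode
\begin{enumerate}[\rm(1)]
\item Let $\alpha\geq1$. The tree $T_m$ is generated by a scheme of level
at most two whose parameters have arity at most $\alpha$ if and only if
$m\leq\alpha$.
\item Let $\alpha\geq3$ and $m\geq2$. The least level of a scheme for
$T_m$ in which all types have arity at most $\alpha$ lies between
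$(\log^*m-\log^*\alpha)/12$ and $\log^*m+3$.
\end{enumerate}
\end{cor}
\begin{proof}
The upper bounds are Propositions~\ref{prop:upper2}
and~\ref{prop:upper3}. For the lower bound in (1), let $\alpha<m$. Then
$T_m$ is $\alpha$-rigid, and one application of Theorem~\ref{thm:lower}
with $r=\alpha$ contradicts Lemma~\ref{lem:levelone}. For (2), a scheme
of level $k\geq1$ is over a type set of level $k-1$, so
Theorem~\ref{thm:main} gives $\log^*m\leq12k+\log^*\alpha$.
\end{proof}

Let $\mathfrak A_m$ be the deterministic automaton with trivial
acceptance condition that has the residues modulo $m$ as states, starts
in $0$, and from state $t$ sends $t$ to the left and $t+1$ to the right.

\begin{cor}
For every type set $\Theta$ and all sufficiently large $m$, no scheme
over $\Theta$ generates the tree $T_1$ annotated with the run of
$\mathfrak A_m$.
\end{cor}
\begin{proof}
Renaming the letter $(\lb,0)$ to $\lb$ and all other letters to $\la$
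would give a scheme for $T_m$ over $\Theta$.
\end{proof}

The $\lambda Y$-calculus extends the finite simply-typed terms by
fixed-point operators $Y_\sigma\colon(\sigma\to\sigma)\to\sigma$. In the
next statement only the types of these operators are restricted.

\begin{cor}
Let $\mathcal Y$ be a finite set of types. For all sufficiently large
$m$, the tree $T_m$ is not the B\"ohm tree of a closed
$\lambda Y$-term over $\{\la,\lb\}$ that uses $Y_\sigma$ only for
$\sigma\in\mathcal Y$. For such $m$, the operator
$Y_{(\iota^m\to\iota)\to\iota}$ is not definable from the $Y_\sigma$ with
$\sigma\in\mathcal Y$, even up to equality of B\"ohm trees.
\end{cor}
\begin{proof}
Normalise the term, treating the $Y_\sigma$ as constants. By the
subformula property, the types of all subterms then lie in a finite set
that depends only on $\mathcal Y$. Replace each $Y_\sigma$ by the regular
lambda-tree $\lambda f.f(f(f\dots))$ and apply Theorem~\ref{thm:main}.

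In Proposition~\ref{prop:upper2}, all recursive non-terminals have the
type $(\iota^m\to\iota)\to\iota$. Solving their equations one at a time
gives a term for $T_m$ that uses $Y$ at this type only. The second claim
follows.
\end{proof}

The last consequence needs no restriction on the types.

\begin{thm}\label{thm:anti}
No recursion scheme generates a $\Sigma$-tree that has an antiregular
subtree.
\end{thm}
\begin{proof}
A subtree of a generated tree is the value of a finite term over the
non-terminals, so it is generated by a scheme as well. Every scheme is
over some type set, and every type set is $\kappa$-bounded for large
$\kappa$. Now use Lemma~\ref{lem:anti} and Corollary~\ref{cor:rigid}.
\end{proof}

\begin{rem}
In other words, if the characteristic tree of a language over $\{0,1\}$
is generated by a scheme, then two different words have the same left
quotient. The palindromes violate this condition~\cite{BK}, so their tree
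lies outside the whole hierarchy of schemes. The theorem also shows that
the densely antiregular trees, which form the non-regular language with a
sort-wise finite algebra found in~\cite{BK}, include no tree of a scheme.
\end{rem}

Some questions remain. We have made no attempt to close the gap between
the factors $1/12$ and $1$ in Corollary~\ref{cor:tight}. Level two is the
least possible in Theorem~\ref{thm:main}, by
Proposition~\ref{prop:equiv}. If the number of parameters of the
non-terminals is bounded as well, there might be counterexamples of level
one; our method does not reach them, as it relies on transience. Finally,
the argument depends on branching, which forces a large context to have
many ports or to contain a whole subtree. We do not know whether some
finite set of types suffices for all infinite \emph{words} of level two.

\begin{thebibliography}{99}

\bibitem{Aehlig} K.~Aehlig.
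A finite semantics of simply-typed lambda terms for infinite runs of
automata. \emph{Logical Methods in Computer Science} 3(3:1), 2007.

\bibitem{AC} R.~Amadio and P.-L.~Curien.
\emph{Domains and Lambda-Calculi}. Cambridge University Press, 1998.

\bibitem{AK} K.~Asada and N.~Kobayashi.
Size-preserving translations from order-$(n+1)$ word grammars to
order-$n$ tree grammars. In \emph{Proc.\ FSCD}, 2020.

\bibitem{BK} M.~Boja\'nczyk and B.~Klin.
A non-regular language of infinite trees that is recognized by a
sort-wise finite algebra. \emph{Logical Methods in Computer Science}
15(4), 2019. arXiv:1804.06667.

\bibitem{CS} A.~Carayol and O.~Serre.
Collapsible pushdown automata and labeled recursion schemes:
equivalence, safety and effective selection. In \emph{Proc.\ LICS}, 2012.

\bibitem{Damm} W.~Damm.
The IO- and OI-hierarchies. \emph{Theoretical Computer Science} 20, 1982.

\bibitem{FV} Z.~F\"ul\"op and H.~Vogler.
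A characterization of attributed tree transformations by a subclass of
macro tree transducers. \emph{Theory of Computing Systems} 32, 1999.

\bibitem{Haddad} A.~Haddad.
Model checking and functional program transformations.
In \emph{Proc.\ FSTTCS}, 2013.

\bibitem{KP} A.~Kartzow and P.~Parys.
Strictness of the collapsible pushdown hierarchy.
In \emph{Proc.\ MFCS}, 2012. arXiv:1201.3250.

\bibitem{KNU} T.~Knapik, D.~Niwi\'nski and P.~Urzyczyn.
Higher-order pushdown trees are easy. In \emph{Proc.\ FoSSaCS}, 2002.

\bibitem{Kobayashi} N.~Kobayashi.
Model checking higher-order programs. \emph{Journal of the ACM} 60(3),
2013.

\bibitem{Longley} J.~Longley.
The recursion hierarchy for PCF is strict. \emph{Logical Methods in
Computer Science} 14(3:8), 2018. arXiv:1607.04611.

\bibitem{Mairson} H.~Mairson.
A simple proof of a theorem of Statman. \emph{Theoretical Computer
Science} 103, 1992.

\bibitem{Ong} C.-H.~L.~Ong.
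On model-checking trees generated by higher-order recursion schemes.
In \emph{Proc.\ LICS}, 2006.

\bibitem{ParysNumbers} P.~Parys.
How many numbers can a lambda-term contain? In \emph{Proc.\ FLOPS}, 2014.

\bibitem{ParysStep} P.~Parys.
Higher-order model checking step by step. In \emph{Proc.\ ICALP}, 2021.

\bibitem{Pedrot} P.-M.~P\'edrot.
A functional functional interpretation. In \emph{Proc.\ CSL-LICS}, 2014.

\bibitem{SW} S.~Salvati and I.~Walukiewicz.
Using models to model-check recursive schemes. \emph{Logical Methods in
Computer Science} 11(2), 2015.

\bibitem{Statman} R.~Statman.
On the $\lambda Y$ calculus. \emph{Annals of Pure and Applied Logic} 130,
2004.

\end{thebibliography}
\end{document}
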